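# When are nested designs optimal for multi-fidelity computer experiments?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies the minimum cost of emulating an exact solution from multi-fidelity runs, where the minimum is taken over all designs, nested or not. We first consider a code with discretization error of order $h^p$, modeled with Gaussian correlations in $d$ inputs and in the mesh size $h$. For accuracy $\epsilon$, let $m=2\log(1/\epsilon)/\log\log(1/\epsilon)$. The best nested design costs asymptotically $m^{d+1}/(d+1)!$. If $p$ is an integer, dropping the nesting saves a factor between $p/(d+1)$ and $p(d+1)$. If $p$ is not an integer, the optimal cost is of order $m^d$ only. It is then asymptotically at most twice the cost of emulation with the exact solution available at the price of the coarsest run. For $d=1$ the gap is quadratic, the largest possible in any model. In contrast, for Matérn correlations we prove that nested designs are optimal up to one logarithmic factor, whatever the costs and the dependence between fidelity levels.

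**Highlights**

- Nested designs can have the wrong order of cost in a standard multi-fidelity model.
- The optimal order depends on whether the convergence order of the code is an integer, and explicit designs attain it.
- Under Matérn correlations, nesting loses at most a logarithm in cost and a constant in error.

## 1. Introduction

A computer code usually returns a discretized solution of a mathematical model, while the user cares about the exact solution. The user can choose the discretization, and finer ones cost more. A multi-fidelity computer experiment combines runs of several accuracies into one surrogate model. The best-known framework is the autoregressive model of Kennedy and O'Hagan (2000). Tuo et al. (2014) treated the mesh size as a continuous variable. Teymur et al. (2021) and Oates et al. (2024) built the convergence order into the covariance, so that Gaussian process regression performs a form of Richardson extrapolation.

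Designs for these experiments are commonly *nested*: an input used at one level is also used at the cheaper levels (Qian, 2009). The available cost theory concerns such designs. Zaytsev and Burnaev (2017) optimized two-level grids. Ehara and Guillas (2023) and Sung et al. (2024) allocated runs through error bounds for the increments between levels, in the spirit of multi-level Monte Carlo (Heinrich, 2001; Giles, 2008). Chen and Tuo (2024) posed the problem of minimizing the cost subject to a bound on the expected squared error for the exact solution. After restricting it to nested designs, they obtained multi-level designs that beat every single-fidelity design in order of magnitude.

This leaves two questions. What is the minimum cost when the restriction is removed? And can a different kind of design beat the multi-level construction in order of magnitude?

Non-nested designs have been studied with other aims. Yuchi et al. (2023) and Boutelet and Sung (2025) choose inputs and mesh sizes jointly by numerical search. Chen et al. (2026) bound the benefit of co-kriging for a given non-nested design. Oates et al. (2024) prove convergence acceleration when the error envelope is a polynomial. To our knowledge, no earlier work separates nested from unrestricted designs in order of cost.

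This work answers both questions for two classes of models. With Gaussian correlations and a non-integer convergence order, one should run each input only once and let the mesh size vary linearly with one input coordinate. The same runs then serve for interpolation in the input and for extrapolation in the mesh size. An information inequality shows that no design can achieve this saving for integer orders. With Matérn correlations, the design problem reduces to a sequence of scalar problems, and nested designs are always nearly optimal.

Section 2 reviews the design problem and Section 3 introduces the model. Section 4 gives the main theorem and the designs. Section 5 treats fixed budgets, Section 6 treats Matérn correlations, and Section 7 concludes. The proofs are in the Appendix.

## 2. Review on Gaussian process regression and nested designs

### 2.1. Gaussian process regression

Let $\Omega=[0,1]^d$ and let $\mathcal T$ be a set of fidelity levels. A run at $(x,t)\in\Omega\times\mathcal T$ returns $y(x,t)$ and costs $c(t)\ge1$. The exact solution is $f(x)$. We assume that $f$ and $y$ are jointly Gaussian with mean zero and known covariance.

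A design is a finite set $D\subset\Omega\times\mathcal T$, and its cost is the sum of the costs of its runs. The predictor $\hat f=E[f\mid y(D)]$ is linear in the data and minimizes the mean squared error at every $x$. Write
$$R(D)=E\|f-\hat f\|^2_{L^2(\Omega)}.$$
The fixed precision and fixed budget problems are
$$B_\epsilon=\inf\{\operatorname{cost}(D):R(D)\le\epsilon^2\},\qquad \mathcal R(B)=\inf\{R(D):\operatorname{cost}(D)\le B\}.\tag{1}$$

The posterior covariance depends on the realized design and not on the responses. Hence a sequential or randomized strategy that never spends more than $B$ has expected squared error at least $\mathcal R(B)$; see Ritter (2000). Our lower bounds therefore cover these strategies too.

### 2.2. Nested designs and the autoregressive model

We call $D$ *nested* if the sets $X_t=\{x:(x,t)\in D\}$ are totally ordered by inclusion. The order need not follow the accuracy. Restricting (1) to nested designs defines $B^{\rm nest}_\epsilon$ and $\mathcal R^{\rm nest}(B)$. A design of cost $B$ has at most $B$ inputs, and running each of its levels at each of its inputs gives a nested design. Thus, in every model,
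$$B_\epsilon\le B_\epsilon^{\rm nest}\le B_\epsilon^2.\tag{2}$$

In Chen and Tuo (2024), the increments between levels are independent Matérn processes with variances $\sigma^2\lambda^{2i}$, and level $i$ has cost of order $a^i$, with $a>1$. Adding all cheaper runs at each input then multiplies the cost by a bounded factor. This argument fails when many levels have comparable costs, as happens when the mesh size can be chosen freely.

## 3. A model for computer code with continuous fidelity levels

Let $h\in\mathcal T=(0,1]$ be the mesh size and let $c(h)=h^{-\gamma}$, with $\gamma>0$. For a code with convergence order $p>0$, consider
$$y(x,h)=f(x)+h^p g(x,h).\tag{3}$$
Here $f$ and $g$ are independent, with covariances $\sigma^2\Phi(x-x')$ and $\tau^2\Phi(x-x')\Psi(h-h')$, where
$$\Phi(x)=\exp\Big(-\sum_{j=1}^d\theta_jx_j^2\Big),\qquad \Psi(h)=\exp(-\theta_0h^2).$$
All parameters are positive and fixed.

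At each input, (3) is the Gauss–Richardson model of Oates et al. (2024), with a Gaussian kernel and a proper prior on the limit. Along $h=2^{-i}$ it has the scaling used by Chen and Tuo (2024), with $\lambda=2^{-p}$ and $a=2^\gamma$, but the increments are correlated.

Non-integer orders come from singularities. For example, cutting off a singular integral at $h$ gives
$$\int_h^1s^{p-1}\phi(x,s)\,ds=\int_0^1s^{p-1}\phi(x,s)\,ds-h^p\int_0^1s^{p-1}\phi(x,hs)\,ds.$$
This has the form (3), with analytic $f$ and $g$ when $\phi$ is analytic.

In statements about (3), $C\ge1$ is a constant that may change from line to line. It may depend on the model and on fixed auxiliary parameters, but not on the design, the accuracy or the polynomial degrees.

## 4. Optimal designs under Gaussian correlations

### 4.1. The fixed precision problem

Define
$$m_\epsilon=\frac{2\log(1/\epsilon)}{\log\log(1/\epsilon)}.$$

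**Theorem 1.** *In model (3), the following hold as $\epsilon\to0$.*

*(i) For every $p>0$,*
$$B_\epsilon^{\rm nest}=(1+o(1))\frac{m_\epsilon^{d+1}}{(d+1)!}.$$

*(ii) If $p$ is not an integer,*
$$(1-o(1))\frac{m_\epsilon^{d}}{d!}\le B_\epsilon\le(2+o(1))\frac{m_\epsilon^{d}}{d!}.$$
*The lower bound holds even if $f$ itself can be evaluated at unit cost.*

*(iii) If $p$ is an integer,*
$$\frac{1}{p(d+1)}-o(1)\le\frac{B_\epsilon}{B_\epsilon^{\rm nest}}\le1-\Big(1-\frac1p\Big)^{d+1}+o(1).$$

Thus the optimal order is $m_\epsilon^d$ for non-integer $p$ and $m_\epsilon^{d+1}$ for integer $p$. Nested designs are asymptotically suboptimal for every $p\ne1$. For a second-order code with one input, at least a quarter of the cost can be saved.

### 4.2. Tilted designs

To see the idea, take $d=1$ and observe (3) on the line $h=1-\eta x$. As a function of $h$, the response is $\tilde f(h)+h^p\tilde g(h)$, with $\tilde f$ and $\tilde g$ entire. Analytic continuation once around $h=0$ fixes the first term and multiplies the second by $e^{2\pi\mathrm ip}$. For non-integer $p$, the response on this one line therefore determines $f$. We need a stable version of this fact that uses finitely many runs.

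Fix $0<\eta<1$ and an integer $m>p$. Below, $i$ and the entries of $\beta$ are nonnegative integers, and $|\beta|$ is the sum of the entries. The *tilted design* is
$$D_m^{\rm tilt}:\quad x=\Big(\frac i{2m},\frac\beta m\Big),\quad h=1-\eta x_1,\qquad \beta\in\mathbb N_0^{d-1},\quad i+2|\beta|<2m.$$
It has $2\binom{m+d-1}{d}$ runs, all at different inputs.

For integer $p$ we use $J=\lceil m/p\rceil$ parallel tilted hyperplanes:
$$D_m^{(p)}:\quad h=1-\frac{\eta i}m,\quad x=\Big(\frac h2+\frac{\beta_1}{2m},\frac{\beta_2}m,\dots,\frac{\beta_d}m\Big),\qquad \beta_1<J,\quad i+|\beta|<m.$$
This design has $\binom{m+d}{d+1}-\binom{m-J+d}{d+1}$ runs.

Finally, the design
$$D_m^{\rm nest}:\quad h=1-\frac{\eta i}m,\quad x=\frac\beta m,\qquad \beta\in\mathbb N_0^d,\quad i+|\beta|\le m$$
has $\binom{m+d+1}{d+1}$ runs and is nested in the customary order. In all three designs, each run costs at most $(1-\eta)^{-\gamma}$.

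**Theorem 2.** *Let $D_m$ be $D_m^{\rm tilt}$ with non-integer $p$, or $D_m^{(p)}$ with integer $p$, or $D_m^{\rm nest}$ with any $p$. Then $R(D_m)\le C^m/m!$.*

### 4.3. Comparison with nested and single-fidelity experiments

The lower bounds in Theorem 1 come from two inequalities for finite designs.

**Theorem 3.** *(a) Let $j,k\ge0$. Suppose that each run of $D$ either uses one of $k$ distinct levels $h_0,\dots,h_{k-1}$, or has its input in a set $X$ with $|X|<\binom{j+d}{d}$. Then*
$$R(D)\ge C^{-(j+k+1)}\,\frac{(h_0\cdots h_{k-1})^{2p+2}}{j!\,k!}.$$

*(b) If $p$ is an integer, every nonempty design $D$ of cost $B$ satisfies*
$$\log\frac{\det\operatorname{Cov}(y(D))}{\det\operatorname{Cov}(y(D)\mid f)}\le pB\log(CB).$$

Part (a) forces an accurate nested design to use many levels at many inputs. The left side of (b) is twice the mutual information between $f$ and the data. For integer $p$, the information per unit cost is therefore at most logarithmic, wherever the runs are placed.

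With $j=0$ and $k=1$, part (a) also shows that the cost of a single-fidelity design grows at least like a power of $1/\epsilon$. Nested designs reduce this to order $m_\epsilon^{d+1}$, and for non-integer $p$ tilting reduces it to order $m_\epsilon^d$. When $d=1$, the quadratic bound in (2) is attained in order.

The separation persists when a mesh must have an integer number of cells.

**Theorem 4.** *In model (3), let $p$ be a non-integer and allow only $h\in\{1,1/2,1/3,\dots\}$. For small $\epsilon$,*
$$B_\epsilon\le Cm_\epsilon^{d+\gamma},\qquad B_\epsilon^{\rm nest}\ge C^{-1}m_\epsilon^{d+1+\gamma}.$$

## 5. Fixed budget designs

Since $\log\epsilon^{-2}\sim m_\epsilon\log m_\epsilon$, inverting Theorem 1 gives
$$\log\frac1{\mathcal R^{\rm nest}(B)}\asymp B^{1/(d+1)}\log B,\qquad
\log\frac1{\mathcal R(B)}\asymp\begin{cases}B^{1/d}\log B,&p\notin\mathbb N,\\ B^{1/(d+1)}\log B,&p\in\mathbb N.\end{cases}$$
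To attain these orders, fix $\eta$, take the largest affordable $m$ in the appropriate design, and apply Gaussian process regression. The tilted design involves none of $p$, $\sigma$, $\tau$ or the $\theta_j$, although the predictor does.

**Remark 1.** The proof of Theorem 2 constructs a linear predictor whose weights have absolute sum at most $C^m$. For $m\asymp m_\epsilon$, this is $\epsilon^{-o(1)}$. That predictor therefore tolerates errors of size $\epsilon^{1+\delta}$ in the responses, for any fixed $\delta>0$.

### 5.1. Examples

For $d=1$ and non-integer $p$, Theorem 1 gives
$$\mathcal R^{\rm nest}(B)=\exp\big\{-(1+o(1))\sqrt{B/2}\,\log B\big\},\qquad \mathcal R(B)\le\exp\big\{-(\tfrac12-o(1))B\log B\big\}.$$

Table 1 lists the sizes of the three designs. Each recovers $f$ exactly when $f$ and $g$ are polynomials of degrees less than $m$ and $m-p$.

*Table 1. Numbers of runs.*

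| $d$ | $m$ | $D_m^{\rm nest}$ | $D_m^{(2)}$ | $D_m^{\rm tilt}$ |
|---|---|---|---|---|
| 1 | 10 | 66 | 40 | 20 |
| 1 | 20 | 231 | 155 | 40 |
| 2 | 10 | 286 | 185 | 110 |
| 2 | 20 | 1771 | 1320 | 420 |

## 6. Optimal designs under Matérn correlations

Tilting exploits analyticity in the input. We now show that Matérn correlations allow no comparable saving, however the fidelity levels are related.

Let $\mathcal T$ and $c\ge1$ be arbitrary, and write $f=y(\cdot,*)$ for an extra index $*$. Assume that
$$\operatorname{Cov}\big(y(x,t),y(x',t')\big)=\sum_l\Gamma_l(t,t')\Phi_l(x-x').\tag{4}$$
The sum is countable, and the $\Gamma_l$ are arbitrary positive semidefinite kernels on $\mathcal T\cup\{*\}$ with $\sum_l\Gamma_l(t,t)<\infty$. Each $\Phi_l$ has a spectral density $S_l$ satisfying, for a common $A\ge1$,
$$A^{-1}\le S_l(\omega)(1+|\omega|)^{2\nu_l+d}\le A,\qquad A^{-1}\le\nu_l\le A.\tag{5}$$
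Matérn correlations with smoothness and range in compact subsets of $(0,\infty)$ satisfy (5). Thus (4) covers the Matérn versions of the autoregressive model, the model of Tuo et al. (2014), and (3). It also covers codes with several tuning parameters or with no hierarchy.

For a finitely supported function $\mu$ on $\mathcal T\cup\{*\}$, let $|\mu|_l^2=\sum_{t,t'}\mu(t)\mu(t')\Gamma_l(t,t')$. For $j\ge0$, define
$$V_j(b)=\inf\Big\{\sum_l2^{-2\nu_lj}|\mu|_l^2:\ \mu(*)=1,\ \sum_{t\in\mathcal T:\,\mu(t)\ne0}c(t)\le b\Big\}.$$
This is a design problem without inputs. It is the least error in predicting one number with budget $b$, under the covariance $\sum_l2^{-2\nu_lj}\Gamma_l$.

**Theorem 5.** *Under (4) and (5), there is a constant $C$, depending only on $A$ and $d$, such that for all $B\ge2$,*
$$C^{-1}\,\mathcal R^{\rm nest}(CB\log B)\le\sum_{j\ge0}V_j(2^{1-jd}B)\le C\,\mathcal R(B).$$

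The design for the first inequality follows the multi-level idea of Smolyak (1963), Heinrich (2001) and Teckentrup et al. (2015), with the levels chosen separately at each scale. The second inequality shows that no design does much better.

In the model of Chen and Tuo (2024), $V_j(b)\asymp2^{-2\nu j}(1+b)^{-\kappa}$, with $\kappa=\log\lambda^{-2}/\log a$. Theorem 5 gives $\mathcal R(B)\gtrsim B^{-\min(\kappa,2\nu/d)}$. The exponents in their upper bound are therefore optimal over all designs.

## 7. Conclusion

We determined the order of the minimum emulation cost in model (3), for every dimension and convergence order, and the exact leading term for nested designs. For non-integer orders, nested designs have the wrong order of cost. Under Matérn correlations they lose at most a logarithm.

We have not determined the exact constants in Theorem 1(ii) and (iii), nor whether the logarithm in Theorem 5 is necessary. The results for (3) are asymptotic and assume known covariances. The unbounded saving also needs a purely fractional error expansion. If an independent term of the same form with integer order is added to (3), then revealing $g$ shows that the lower bound for that integer order applies.

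## Appendix A. Proof of Theorem 2

### A.1. Reduction to polynomials

Degrees are total degrees, and $\|P\|$ is the largest absolute coefficient of a polynomial $P$. We use three elementary facts.

**(F1)** For degree at most $m$, the norm $\|P\|$ and the supremum and $L^2$ norms on a fixed box agree within factors $C^m$. This follows by expansion in Legendre polynomials.

**(F2)** If $u_0,\dots,u_k$ have pairwise distances at least $\rho/m$, then the divided difference of a function $\phi$ satisfies
$$|\phi[u_0,\dots,u_k]|\le\sum_{i=0}^k\frac{(m/\rho)^k}{i!(k-i)!}\max_l|\phi(u_l)|\le e^{2m/\rho}\max_l|\phi(u_l)|.$$

**(F3)** Newton's formula on a product grid in the unit cube, applied in some or all variables, writes a polynomial as $\sum_\beta P_\beta\ell_\beta$. Here $\|\ell_\beta\|\le2^{|\beta|}$. The divided difference $P_\beta$ uses only nodes with indices $\beta'\le\beta$, and has degree at most $\deg P-|\beta|$ in the remaining variables.

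For each of the three designs, we will prove that
$$\|P\|\le C^mM,\qquad M:=\max_{(x,h)\in D_m}|P(x)+h^pQ(x,h)|,\tag{6}$$
whenever $\deg P<m$ and $\deg Q<m-p$.

First we show that (6) implies the theorem. For each $x\in\Omega$, (6) and the Hahn–Banach theorem give weights $w_i$, with $\sum_i|w_i|\le C^m$, such that
$$P(x)=\sum_iw_i\{P(x_i)+h_i^pQ(x_i,h_i)\}$$
for all such $P$ and $Q$. Apply this to the Taylor polynomials of $f$ and $g$ at the origin.

The spectral measures of $f$ and $g$ are Gaussian. Hence a $k$th derivative along a vector in the unit cube has variance at most $C^kk!$. By the integral form of the remainder, the Taylor remainder of order $k$ has variance at most $C^k/k!$. With $k=m$ for $f$ and $k=\lceil m-p\rceil$ for $g$, the triangle inequality gives
$$E\Big(f(x)-\sum_iw_iy(x_i,h_i)\Big)^2\le C^m/m!.$$
The error of $\hat f(x)$ is no larger. Integrating over $\Omega$ gives the theorem.

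### A.2. The tilted design

The next lemma uses a positivity argument familiar from multipoint Padé approximation of Markov functions (Gonchar and López Lagomasino, 1978).

**Lemma 1.** *Let $p$ be a non-integer and $1\le n\le m$. Let $h_0,\dots,h_{2n-1}\in(0,1]$ have pairwise distances at least $\rho/m$, for a fixed $\rho>0$. If $F(h)=P(h)+h^pQ(h)$, with real polynomials of degrees $\deg P<n$ and $\deg Q<n-p$, then $\|P\|\le C^m\max_i|F(h_i)|$.*

*Proof.* A divided difference on $2n$ nodes annihilates $PQ$, whose degree is at most $2n-2$. Hence
$$(FQ)[h_0,\dots,h_{2n-1}]=\frac1{2\pi\mathrm i}\oint\frac{z^pQ(z)^2}{\prod_i(z-h_i)}\,dz,$$
where the contour surrounds the nodes in $\mathbb C\setminus(-\infty,0]$.

We have $p+2\deg Q<2n-1$. For $p<1$ this follows from $\deg Q\le n-1$, and for $p>1$ from $\deg Q<n-p$. The contour can therefore be moved onto the two sides of the negative axis, which gives
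$$(FQ)[h_0,\dots,h_{2n-1}]=\frac{\sin\pi p}{\pi}\int_0^\infty\frac{s^pQ(-s)^2}{\prod_i(s+h_i)}\,ds.\tag{7}$$

The integrand is nonnegative and $\sin\pi p\ne0$. Restricting the integral to $[1/2,1]$ and using (F1), the right side has absolute value at least $C^{-m}\|Q\|^2$. By (F2), the left side has absolute value at most $C^m\|Q\|\max_i|F(h_i)|$. Thus $\|Q\|\le C^m\max_i|F(h_i)|$.

The same bound then holds for the values $P(h_i)=F(h_i)-h_i^pQ(h_i)$. It follows for $\|P\|$ by (F2) and (F3). ∎

Write $x'=(x_2,\dots,x_d)$ and substitute $x_1=(1-h)/\eta$. On the hyperplane containing $D_m^{\rm tilt}$, the function in (6) becomes $\tilde P(h,x')+h^p\tilde Q(h,x')$, with the same degree bounds.

Take the divided difference of order $\beta$ in $x'$, and put $n=m-|\beta|\ge1$. The result is $\tilde P_\beta(h)+h^p\tilde Q_\beta(h)$, with degrees less than $n$ and $n-p$. At the $2n$ nodes $h_i=1-\eta i/(2m)$, $i<2n$, it involves only design points. By (F2), it is bounded there by $C^mM$.

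Lemma 1 gives $\|\tilde P_\beta\|\le C^mM$. Now (F3) and $P(x)=\tilde P(1-\eta x_1,x')$ give (6).

### A.3. The nested design

Take the divided difference of order $\beta$ in $x$, and put $n=m-|\beta|\ge1$. The result is $F_\beta(h)=P_\beta+h^pQ_\beta(h)$, where $P_\beta$ is a number and $\deg Q_\beta<n$. It is bounded by $C^mM$ at $h_i=1-\eta i/m$ for $0\le i\le n$. Moreover,
$$(h^{-p}F_\beta)[h_0,\dots,h_n]=P_\beta\,(h^{-p})[h_0,\dots,h_n].$$
By the mean value theorem, the last divided difference has absolute value at least $p(p+1)\cdots(p+n-1)/n!\ge p/n$. So (F2) gives $|P_\beta|\le C^mM$, and (F3) gives (6).

### A.4. The design for integer orders

Now $Y=P+h^pQ$ is a polynomial of degree less than $m$ in $(u,x',h)$, where $u=2x_1-h$. Expand it by Newton's formula on the grid $(u,x')=\beta/m$, $h=1-\eta i/m$. The coefficients with $\beta_1<J$ involve only design points and are bounded by $C^mM$. The basis polynomials with $\beta_1\ge J$ vanish on $u=j/m$ for $j<J$. Hence
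$$\big\|Y|_{u=j/m}\big\|\le C^mM,\qquad 0\le j<J.$$

Put $z_j=j/(2m)$ and fix $x'\in[0,1]^{d-1}$. The restriction above equals $P(z_j+h/2,x')$ modulo $h^p$. So the Taylor polynomial $P_j$ of $P(\cdot,x')$ at $z_j$, of degree less than $p$, has coefficients bounded by $C^mM$.

List each of $z_0,\dots,z_{J-1}$ exactly $p$ times. Since $pJ\ge m$, Newton's formula on this list reproduces $P(\cdot,x')$. By the residue theorem, each Newton coefficient equals
$$\sum_j\frac1{2\pi\mathrm i}\oint_{|z-z_j|=1/(4m)}\frac{P_j(z)}{\ell(z)}\,dz,$$
where $\ell$ is the monic polynomial whose roots are an initial segment of the list. On the $j$th circle, $|z-z_k|\ge\max(1,|j-k|)/(4m)$. Therefore
$$\frac1{|\ell(z)|}\le\Big\{4m\,\frac{(4m)^j}{j!}\,\frac{(4m)^{J-1-j}}{(J-1-j)!}\Big\}^p\le(4me^{8m})^p.$$
It follows that $\sup_\Omega|P|\le C^mM$, and (F1) gives (6). ∎

## Appendix B. Proof of Theorem 3

We use the power series expansion of the Gaussian kernel (Steinwart et al., 2006). Put $c_\alpha^2=\prod_j(2\theta_j)^{\alpha_j}/\alpha_j!$ and $b_l^2=(2\theta_0)^l/l!$. Then
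$$f=\sigma\sum_\alpha\xi_\alpha c_\alpha x^\alpha\Phi(x),\qquad g=\tau\sum_{\alpha,l}\zeta_{\alpha l}c_\alpha b_lx^\alpha h^l\Phi(x)\Psi(h),\tag{8}$$
with independent standard normal $\xi_\alpha$ and $\zeta_{\alpha l}$.

### B.1. Part (a)

We construct a pair of functions that the design cannot distinguish from zero. For $k=0$ this is the usual single-fidelity argument; see Karvonen and Suzuki (2022) for $d=1$.

By a dimension count, some polynomial $P$ with $\deg P\le j$ and $\|P\|=1$ vanishes on $X$. Let $W$ be the polynomial of degree less than $k$ that interpolates $h^{-p}/\Psi(h)$ at $h_0,\dots,h_{k-1}$. Take $W=0$ if $k=0$. Write $H=h_0\cdots h_{k-1}$.

For $k\ge1$, let $h_*$ be the smallest node. Apply Cauchy's formula on the rectangle $h_*/2\le\operatorname{Re}z\le2$, $|\operatorname{Im}z|\le1$. On its boundary, $|z-h_i|\ge h_i/2$ and $|z^{-p}/\Psi(z)|\le Ch_*^{-p}\le CH^{-p}$. Every Newton coefficient of $W$ is thus bounded by $C2^kH^{-p-1}$, and $\|W\|\le C^kH^{-p-1}$.

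Set $u=P\Phi$ and $v(x,h)=-u(x)W(h)\Psi(h)$. Then $u+h^pv$ vanishes on $D$. The pair $(u,v)$ has the form (8), with a finitely supported coefficient vector $z$ in place of $(\xi,\zeta)$, and
$$|z|^2\le C^{j+k+1}\,j!\,k!\,H^{-2p-2}.$$

The error $f(x)-\hat f(x)$ is a linear form in $(\xi,\zeta)$, and its value at $z$ is $u(x)$. By the Cauchy–Schwarz inequality, its variance is at least $u(x)^2/|z|^2$. Finally, $\int_\Omega u^2\ge C^{-j-1}$ by (F1), which proves the bound.

When $k=0$, $u$ itself vanishes at every input of the design. The bound then also allows direct evaluations of $f$. ∎

### B.2. Part (b)

**Lemma 2.** *Let $h_1,\dots,h_N\in[0,1]$, not necessarily distinct. Put $G=(\Psi(h_i-h_k))_{ik}$ and $T=\operatorname{diag}(h_i)$. Then, in the positive semidefinite order,*
$$TGT\preceq CN\,G,\qquad\mathbf 1\mathbf 1^T\preceq CN\,G.$$

*Proof.* For $w\in\mathbb R^N$, set $\mu_l=\sum_iw_i\Psi(h_i)h_i^l$ and $a_l=b_l\mu_l$. Then
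$$S^2:=w^TGw=\sum_{l\ge0}a_l^2.$$
We show that the terms beyond an index of order $N$ are negligible.

By Newton's formula, $h^l$ agrees at all the nodes with $\sum_{k<N}q_k\prod_{i\le k}(h-h_i)$, where $|q_k|\le\binom lk$. The $k$th product has coefficients with absolute sum at most $2^k$. Hence
$$|\mu_l|\le3^l\max_{k<N}|\mu_k|\le3^lC^N\sqrt{N!}\,S.$$
For $l\ge2N$ we have $l!/N!\ge(l/2)^{l/2}$, so $|a_l|\le\{C(l/2)^{-1/4}\}^lS$. Thus there is $L\le CN$ such that $|a_l|\le2^{-l}S$ for all $l\ge L$. Consequently,
$$w^TTGTw=\sum_lb_l^2\mu_{l+1}^2=\frac1{2\theta_0}\sum_ll\,a_l^2\le CNS^2.$$
Expanding $1/\Psi$ in a power series and using $(2k)!\le4^k(k!)^2$, we also obtain
$$\Big|\sum_iw_i\Big|=\Big|\sum_k\frac{\sqrt{(2k)!}}{2^kk!}\,a_{2k}\Big|\le\sum_l|a_l|\le(\sqrt L+2)S.\qquad∎$$

Let $D$ have runs $(x_i,h_i)$, $1\le i\le N$, and put $K=(\Phi(x_i-x_k))_{ik}$. The entrywise product $K\circ G$ is positive definite, because the runs are distinct. We have
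$$\operatorname{Cov}(y(D)\mid f)=\tau^2T^p(K\circ G)T^p.$$
Since $p$ is an integer, the first inequality of Lemma 2 can be iterated $p$ times. With the second inequality and the Schur product theorem, this yields
$$\operatorname{Cov}(y(D))=K\circ(\sigma^2\mathbf 1\mathbf 1^T+\tau^2T^pGT^p)\preceq(CN)^p\,\tau^2K\circ G.$$
The logarithm of the determinant ratio is therefore at most
$$pN\log(CN)+2p\sum_i\log(1/h_i).$$
The claim follows from $N\le B$ and $\log(1/h)\le h^{-\gamma}/\gamma$. ∎

## Appendix C. Analysis of cost

For fixed $s>0$ and $m=\lfloor sm_\epsilon\rfloor$, Stirling's formula gives
$$C^{\pm m}/m!=\epsilon^{2s+o(1)}.\tag{9}$$

### C.1. Proof of Theorem 1

*Upper bounds.* Take $s>1$. By Theorem 2 and (9), each of the three designs has $R(D_m)\le\epsilon^2$ for small $\epsilon$. Its cost is at most $(1-\eta)^{-\gamma}$ times its number of runs. Insert the counts from Section 4.2 and let $\epsilon\to0$. Then let $s\downarrow1$ and $\eta\downarrow0$.

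*Lower bound in (ii).* Take $s<1$. If a design has fewer than $\binom{m+d}d$ runs, Theorem 3(a) with $j=m$ and $k=0$ gives $R(D)\ge C^{-m}/m!>\epsilon^2$ for small $\epsilon$. Let $s\uparrow1$.

*Lower bound in (i).* Take $s<1$ and $0<\delta<1$. Suppose that a nested design has cost
$$B<\sum_{0\le k\le(1-\delta)m}\binom{m-k+d}{d}=(1-\delta^{d+1}+o(1))\frac{m^{d+1}}{(d+1)!}.$$
Label its levels $h_0,h_1,\dots$ so that their input sets satisfy $X_0\supseteq X_1\supseteq\cdots$. Set $X_k=\emptyset$ beyond the last level. Since $\sum_k|X_k|\le B$, there is a first $k\le(1-\delta)m$ with $|X_k|<\binom{m-k+d}d$.

For $i<k$ we have $|X_i|\ge(\delta m)^d/d!$. The bound on $B$ then gives $\sum_{i<k}h_i^{-\gamma}\le Cm$, and so $h_0\cdots h_{k-1}\ge C^{-m}$. By nesting, every run at another level has its input in $X_k$. Theorem 3(a) with $j=m-k$ now gives
$$R(D)\ge\frac{C^{-m}}{(m-k)!\,k!}\ge\frac{C^{-m}}{m!}>\epsilon^2$$
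for small $\epsilon$. Let $s\uparrow1$ and $\delta\downarrow0$.

*Lower bound in (iii).* We combine Theorem 3(b) with a rate–distortion argument. Let $m=\lfloor m_\epsilon\rfloor$, and let $D$ have cost $B$ and $R(D)\le\epsilon^2$. We may assume $B\le m^{d+1}$.

Within the span of $\{x^\alpha\Phi:|\alpha|\le m\}$ in $L^2(\Omega)$, let $\{\chi_\alpha\}$ be the dual basis. By (F1), $\|\chi_\alpha\|_{L^2}\le C^m$. Put $Z_\alpha=\langle f,\chi_\alpha\rangle$. By (8), $Z_\alpha$ equals $\sigma c_\alpha\xi_\alpha$ plus a term that depends only on the $\xi_{\alpha'}$ with $|\alpha'|>m$. Hence
$$\operatorname{Cov}(Z)\succeq\operatorname{diag}(\sigma^2c_\alpha^2),\qquad\sigma^2c_\alpha^2\ge C^{-m}m^{-|\alpha|}.$$
On the other hand,
$$\operatorname{Var}(Z_\alpha\mid y(D))=E\langle f-\hat f,\chi_\alpha\rangle^2\le C^m\epsilon^2.$$
Use Hadamard's inequality, the relation $\log\epsilon^{-2}\sim m\log m$, and the identity $\sum_{|\alpha|\le m}(m-|\alpha|)=\binom{m+d}{d+1}$. They give
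$$\log\frac{\det\operatorname{Cov}(Z)}{\det\operatorname{Cov}(Z\mid y(D))}\ge\sum_{|\alpha|\le m}\big(\log\epsilon^{-2}-|\alpha|\log m-Cm\big)=(1-o(1))\frac{m^{d+1}\log m}{(d+1)!}.$$

By the Schur complement formula, the ratio on the left equals $\det\operatorname{Cov}(y(D))/\det\operatorname{Cov}(y(D)\mid Z)$. Also $\operatorname{Cov}(y(D)\mid Z)\succeq\operatorname{Cov}(y(D)\mid f)\succ0$. By Theorem 3(b), the left side is therefore at most
$$pB\log(CB)\le pB(d+1+o(1))\log m.$$
Comparing the two bounds and using (i) completes the proof. ∎

### C.2. Proof of Theorem 4

For the upper bound, use the runs
$$h=\frac1{2m+i},\qquad x=\Big(2mh,\frac\beta m\Big),\qquad\beta\in\mathbb N_0^{d-1},\quad i+2|\beta|<2m.$$
The values of $x_1$ lie in $(1/2,1]$ and are at least $1/(8m)$ apart. On this hyperplane, $P+h^pQ=P(x)+x_1^p\tilde Q(x)$, with $\deg\tilde Q<m-p$. The argument of Appendix A.2, with $x_1$ in place of $h$, gives (6). There are $O(m^d)$ runs, each costing at most $(4m)^\gamma$. Apply (9) with $s=2$.

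For the lower bound, let $m=\lfloor m_\epsilon\rfloor$, and let $D$ be nested with $R(D)\le\epsilon^2$. We may assume that its cost is at most $m^{d+1+\gamma}$. Every level used then satisfies $h\ge m^{-(d+1+\gamma)/\gamma}$. Order the input sets as before, and put $k=\lfloor\delta m\rfloor$.

If $|X_k|<\binom{k+d}d$, then Theorem 3(a) with $j=k$ gives $R(D)\ge m^{-C_0k}$ for large $m$, with $C_0$ independent of $\delta$. For fixed $\delta<1/C_0$ and small $\epsilon$, this exceeds $\epsilon^2$, a contradiction. So $k+1$ distinct levels each have at least $\binom{k+d}d$ runs. The cost is at least
$$\binom{k+d}{d}\sum_{n=1}^{k+1}n^\gamma\ge C^{-1}m^{d+1+\gamma}.\qquad∎$$

## Appendix D. Proof of Theorem 5

In this appendix, constants depend only on $A$ and $d$. We write $\delta_t$ for the indicator of the index $t$.

### D.1. Lower bound for all designs

Fix a smooth $\psi$ with compact support in $(0,1)^d$, $\int\psi=0$ and $\int\psi^2=1$. For a dyadic cube $I=2^{-j}(k+\Omega)\subseteq\Omega$, put $\psi_I(x)=\psi(2^jx-k)$.

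Consider the normalized functions $|I|^{-1/2}\psi_I$. They are orthogonal when the cubes have disjoint interiors. If one cube lies $s$ generations below the other, the zero mean bounds their inner product by $C2^{-s(1+d/2)}$. Schur's test with weights $|I|^{1/2}$ gives
$$\sum_I|I|^{-1}\langle e,\psi_I\rangle^2\le C\|e\|_{L^2}^2,\qquad e\in L^2(\Omega).\tag{10}$$

By (5), $\int|\widehat{\psi_I}|^2/S_l\le C2^{2\nu_lj}$. The Cauchy–Schwarz inequality in the frequency domain then shows that the kernel
$$\Phi_l(x-x')-C^{-1}2^{-2\nu_lj}\psi_I(x)\psi_I(x')\tag{11}$$
is positive semidefinite. So is its product with $\Gamma_l(t,t')$.

Let $D$ have cost at most $B$, and write $\hat f=\sum_iw_i(\cdot)y(x_i,t_i)$. Define
$$\mu_I=\delta_*-|I|^{-1}\sum_i\langle w_i,\psi_I\rangle\psi_I(x_i)\delta_{t_i}.$$
Only runs with inputs in the interior of $I$ contribute. Let $B_I$ be their total cost. Applying (11) to the linear functional $\langle f-\hat f,\psi_I\rangle$ of $y$ gives
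$$E\langle f-\hat f,\psi_I\rangle^2\ge C^{-1}|I|^2\sum_l2^{-2\nu_lj}|\mu_I|_l^2\ge C^{-1}|I|^2V_j(B_I).$$
At each scale $j$, at least half of the cubes have $B_I\le2^{1-jd}B$. Summing with (10) yields
$$R(D)\ge C^{-1}\sum_jV_j(2^{1-jd}B).$$

### D.2. Upper bound for nested designs

Fix the integer $r=\lceil A\rceil+1$ and the nested grids $G_j=\Omega\cap(r2^j)^{-1}\mathbb Z^d$. Let $\Pi_j$ be interpolation on $G_j$ by tensor-product polynomials of degree $r$ in each variable, on each dyadic cube of side $2^{-j}$. Put $\Delta_j=\Pi_j-\Pi_{j-1}$, with $\Pi_{-1}=0$. These operators are uniformly bounded in the supremum norm, and Taylor's theorem gives
$$\|\Delta_je^{\mathrm i\omega\cdot x}\|_\infty\le C\min\{1,\,2^{-jr}(1+|\omega|)^r\}.\tag{12}$$

For each $j$, choose $\mu_j$ admissible in the definition of $V_j(2^{1-jd}B)$. Necessarily $\mu_j=\delta_*$ once $2^{jd}>2B$. Run each level $t$ that occurs on the finest grid $G_j$ for which $\mu_j(t)\ne0$. This design is nested, and its cost is at most
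$$\sum_{j:\,2^{jd}\le2B}|G_j|\,2^{1-jd}B\le CB\log B.$$

Use the predictor $-\sum_j\sum_{t\in\mathcal T}\mu_j(t)\Delta_jy(\cdot,t)$. Since $\Pi_jf(x)\to f(x)$ in mean square, its error is
$$e=\sum_{j\ge0}\Delta_j\sum_{t\in\mathcal T\cup\{*\}}\mu_j(t)y(\cdot,t).$$
By (5), the shell $2^s\le1+|\omega|<2^{s+1}$ has $S_l$-mass at most $C2^{-2\nu_ls}$. The spectral representation, the triangle inequality for $|\cdot|_l$, and (12) give
$$
\begin{aligned}
Ee(x)^2&\le C\sum_l\sum_{s\ge0}\Big(\sum_j2^{-\nu_ls}\min\{1,2^{(s-j)r}\}\,|\mu_j|_l\Big)^2\\
&\le C\sum_l\sum_{s\ge0}\Big(\sum_j2^{-|s-j|/A}\,2^{-\nu_lj}|\mu_j|_l\Big)^2\\
&\le C\sum_j\sum_l2^{-2\nu_lj}|\mu_j|_l^2.
\end{aligned}
$$
The second line uses $\nu_l\ge1/A$ and $r-\nu_l\ge1$. The third is Young's convolution inequality. Integrating over $\Omega$ and taking the infimum over the $\mu_j$ completes the proof. ∎
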